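# Epochs, Samples and Memory: A Tight Tradeoff for Distributionally Robust Optimization with Non-Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duality-free methods for distributionally robust optimization (DRO) avoid memory proportional to the data set, and in practice they are run for many epochs. We determine what this saving costs. Consider KL-regularized DRO at temperature $\lambda$, with smooth non-convex losses in $[0,1]$ and polylogarithmic dimension. Finding an $\epsilon$-stationary point takes about $n=e^{1/\lambda}/\epsilon^2$ examples. Suppose that a learner makes $p$ passes over $N\gtrsim n$ examples, and that its memory, summed over the passes, is $S$ bits. We prove that
$$pN\gtrsim n\cdot\min\{1/\epsilon,\sqrt{n/S}\}$$
is necessary and sufficient, up to factors polynomial in $\log n$. The lower bound is unconditional: the loss is known, computation is free, and polynomially many passes are allowed. We also obtain a sharp memory threshold under a Polyak-Łojasiewicz (PL) condition. The main tool is a multi-pass memory lower bound for detecting weak noisy parities.

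## 1 Introduction

DRO trains a model against an adversarial reweighting of its data. With a KL penalty on the weights, the problem is
$$\min_{w\in W}\max_{\nu\in\Delta_N}\ \sum_{i=1}^N\nu_i\ell(w;z_i)-\lambda\sum_{i=1}^N\nu_i\log(N\nu_i).\tag{1}$$
Primal-dual methods store one weight per example. Qi, Guo, Xu, Jin and Yang [1] removed this cost by maximizing over $\nu$ in closed form and working with
$$F(w)=\lambda\log \mathbb E_z\, g_z(w),\qquad g_z(w)=\exp(\ell(w;z)/\lambda).\tag{2}$$
Their method COVER keeps $O(d)$ numbers. For fixed $\lambda$, it reaches gradient norm $\epsilon$ after $\widetilde O(\epsilon^{-3})$ samples. (Their $\epsilon$ is our $\epsilon^2$.) Its restarted variant RECOVER exploits a PL condition, and their experiments run it for 120 epochs.

The usual evidence that such methods are optimal is the oracle lower bound of [2]. That bound hides the loss from the learner and needs dimension polynomial in $1/\epsilon$. It does not involve memory or temperature. In low dimension, a learner that stores its data needs only $\widetilde O(\epsilon^{-2})$ examples for fixed $\lambda$, and reads each of them once. This leaves a basic question.

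> *How many epochs must a learner pay for giving up memory proportional to the data set?*

Put $\kappa=e^{1/\lambda}$ and $n=\kappa/\epsilon^2$. Our results are as follows.

1. **A tight tradeoff** (Theorems 1 and 2). The number of data reads needed is $\widetilde\Theta(n+n\min\{1/\epsilon,\sqrt{n/S}\})$. Once there are about $n$ examples, it does not matter how the reads are divided between fresh examples and repeated epochs.
2. **Optimality of small-memory variance reduction** (Corollary 1). Every learner with peak memory at most $\kappa\epsilon$ needs $\widetilde\Omega(\kappa\epsilon^{-3})$ reads, for any number of epochs. Polylogarithmic memory attains this bound.
3. **A threshold under the PL condition** (Theorem 3). For small PL constant $\mu$, the term $\mu^{-3/2}\epsilon^{-1/2}$ in the complexity of RECOVER is unavoidable below memory about $n$, and disappears above it.

The bounds are summarized in Table 1.

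## 2 Related Work

Stochastic methods for DRO have been developed for convex losses [4], general divergence penalties [5] and a KL constraint [6]. Wei et al. [7] study the exponential constants that arise in (2). For general smooth non-convex problems, SPIDER [3] attains $O(\epsilon^{-3})$, and oracle lower bounds appear in [2, 8, 9]. These lower bounds do not apply to a learner that knows the loss and sees whole examples.

**Table 1.** Data reads needed for an $\epsilon$-stationary point.

| Result | Type | Setting | Reads |
|---|---|---|---|
| COVER [1] | upper | one epoch, fixed $\lambda$ | $\widetilde O(\epsilon^{-3})$ |
| Arjevani et al. [2] | lower | gradient oracle, high dimension | $\Omega(\epsilon^{-3})$ |
| Theorems 1, 2 | both | known loss, low dimension, many epochs | $\widetilde\Theta(\kappa\epsilon^{-2}+\kappa\epsilon^{-3}\min\{1,\sqrt{\kappa/S}\})$ |

Memory lower bounds are known for one-pass linear regression [10] and for convex optimization with an oracle [11]. The closest techniques come from parity learning. Raz [12] proved a quadratic bound for one pass, and Lyu et al. [13] extended it to a constant number of passes. For $k$-bit parities observed with bias $\beta$, the one-pass bound $\Omega(k^2/\beta)$ of [14] was recently improved to $\Omega(k^2/\beta^2)$ [15]. The multi-pass bounds in [16, 17] weaken in proportion to the length of the stream. Our Lemma 3 gives up the factor $k^2$ and keeps $\beta^{-2}$. It allows polynomially many passes and loses only logarithms of the stream length.

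We borrow several ideas. Low-degree truncation of a branching program is in the spirit of Forbes and Kelley [18]. The induction over keys follows pointer chasing [19]. The hard objective compresses a chain like that of [8] using Bennett's checkpointing recursion [20]. Hiding a direction in many weakly biased examples is also used in [9]. Summing memory over rounds follows [21].

## 3 Preliminaries

Throughout, $0<\lambda\le1$, $\kappa=e^{1/\lambda}$, $n=\kappa/\epsilon^2$ and $L=\lceil\log_2(\kappa/\epsilon)\rceil$. Thus $1/\lambda\le L$. We take $\epsilon$ below an absolute constant, so that $L$ is large.

**Assumption 1.** For a size parameter $D$:

(a) $W\subseteq[-D,D]^d$ is a box, $d\le D$, and an example has at most $D$ bits.

(b) Each $\ell(\cdot;z):W\to[0,1]$ is $1$-Lipschitz and has a $1$-Lipschitz gradient.

**Remark:** Bounded, Lipschitz and smooth losses are the case for which [1] verifies its assumptions. The box plays the role of its convex regularizer. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide fixed polynomials in $L$ and $D$.

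Let $F_*=\min_WF$, and define
$$\mathcal G(w)=w-\mathrm{proj}_W(w-\nabla F(w)),\qquad \Gamma(w)=\max_{w'\in W}\{2\langle\nabla F(w),w-w'\rangle-\|w-w'\|^2\}.$$
A point is *$\epsilon$-stationary* if $\|\mathcal G(w)\|\le\epsilon$. Taking $w'=w-\mathcal G(w)$ shows that $\Gamma\ge\|\mathcal G\|^2$.

**Definition 1.** A *$(p,N,S)$-learner* knows $\ell$, $W$ and $\lambda$. It reads $N$ i.i.d. examples from an unknown distribution $p$ times, in the same order. During epoch $a$ it keeps a state of $M_a\ge1$ bits between examples, and $\sum_aM_a\le S$. Each new state is an arbitrary function of the previous state, the current example, the time and a free random tape. The output is a function of the last state and the tape. We call $S$ the *cumulative memory* and $\max_aM_a$ the *peak memory*.

## 4 Basic Algorithm

The upper bound applies the estimator of [3] to the two quantities tracked by COVER,
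$$\Psi_z(w)=g_z(w)\,(1,\nabla\ell(w;z))\in\mathbb R\times\mathbb R^d .$$
Iterates are rounded to a grid in $W$ of covering radius $\lambda\epsilon^2/256$.

**Algorithm 1** (one block, with input $w$ and batch size $B_0$).

1. Set $\hat\Psi=(\hat\Psi_0,\hat\Psi_1)$ to the average of $\Psi_z(w)$ over the next $B_0$ examples.
2. Repeat $\lceil1/\epsilon\rceil$ times:
   - Put $\hat\nabla=\hat\Psi_1/\max\{\hat\Psi_0,1/2\}$ and $\hat G=w-\mathrm{proj}_W(w-\hat\nabla)$.
   - If $\langle\hat\nabla,\hat G\rangle\le\epsilon^2/4$, *accept* $w$ and stop.
   - Let $w^+$ be the rounding of $w-\frac{\lambda\epsilon}{16}\hat G/\max\{\|\hat G\|,\epsilon/2\}$.
   - Add to $\hat\Psi$ the average of $\Psi_z(w^+)-\Psi_z(w)$ over the next $\lceil\epsilon B_0\rceil$ examples. Set $w=w^+$.
3. Return $w$.

The full method cuts the data into blocks of $5B_0$ examples. It stores as much of the first block as fits in $S/2$ bits and minimizes the stored empirical objective over the grid. It then discards those examples and runs Algorithm 1 on successive blocks, cycling through the data until a point is accepted.

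**Theorem 1.** Under Assumption 1 there is $C=\widetilde O(1)$ with the following property. If
$$N\ge Cn,\qquad S\ge Cp,\qquad pN\ge Cn\min\{1/\epsilon,\sqrt{n/S}\},$$
then a $(p,N,S)$-learner finds $w$ with $\Gamma(w)\le\epsilon^2$ with probability at least $2/3$.

**Remark:** The condition $S\ge Cp$ pays for a few vectors in each epoch. The initial grid search is the only inefficient step, and it can be omitted when $S\le\kappa$.

## 5 A Matching Lower Bound

**Theorem 2.** Suppose $\epsilon\le L^{-40}$. For every $S$ there are explicit losses satisfying Assumption 1 with $D=L^{19}$ for which the following holds. If $(p,N,S)$-learners find an $\epsilon$-stationary point for these losses with probability at least $2/3$ under every data distribution, then
$$N=\widetilde\Omega(n)\qquad\text{and}\qquad pN=\widetilde\Omega\big(n\min\{1/\epsilon,\sqrt{n/S}\}\big).$$

**Remark:** The condition on $\epsilon$ holds for all small $\epsilon$ when $\lambda\ge\epsilon^{1/50}$. The theorem shows that polylogarithmically many epochs over $\widetilde O(n)$ examples require $\widetilde\Omega(n)$ bits, the size of the dual variable in (1).

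**Corollary 1.** Consider learners that succeed throughout the class of Theorem 2 with peak memory $M$.

(a) If $M\le\kappa\epsilon$, then $pN=\widetilde\Omega(\kappa\epsilon^{-3})$.

(b) If $N=\widetilde O(n)$, then $p=\widetilde\Omega(\min\{1/\epsilon,(n/M)^{1/3}\})$.

The proof plants a sequence of secret keys in the distribution. Each key unlocks a weak signal pointing to the next, and every stationary point reveals the middle key. We use the parameters
$$k=L^5,\quad q=30L,\quad \alpha=L^{33}\epsilon,\quad \rho=\lfloor\log_2\kappa\rfloor,\quad \Theta=L^3\sqrt{1+S/\kappa},\quad B=\Big\lfloor\frac{\kappa}{2q^2\alpha^2}\Big\rfloor,$$
and an integer $J\ge1$ with $\alpha2^J\le L^{-5}$. In particular, $J\le L$ and $\epsilon\le2^{-J}L^{-38}$. The construction works equally well with any larger $L$ for which these conditions hold.

### 5.1 A Long Chain in Low Dimension

The variables are $(a_j,s_j)\in[-1,1]^k\times[0,1]$ for $j\le J$, so $d=J(k+1)\le2L^6$. For a key $v\in\{\pm1\}^k$, let
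$$\pi_v(a)=\prod_{i=1}^k\frac{1+v_ia_i}{2},\qquad c_v(a)=\frac1k\sum_{i=1}^k\frac{1+v_ia_i}{2},\qquad\sigma(s)=(2s-1)_+^2 .$$
We call $\pi_v$ a *gate*. For $c\in[0,1]$, put $\Phi_\emptyset^c=c$. For a list $V=(V',v,V'')$ of $2^j-1$ keys with middle key $v$, put $A_j=2^{j+1}$ and
$$\Phi_V^c=(1-s_j)\big(1+\Phi_{V'}^{c_v(a_j)}\big)+\pi_v(a_j)\big(A_js_j+\sigma(s_j)\Phi_{V''}^c\big).\tag{3}$$
Both halves use the same variables of index below $j$.

Let $\Phi=\Phi_V^0$ for $V=(v_1,\dots,v_{2^J-1})$. The keys label a complete binary tree from left to right. Let $h(t)$ be the height of node $t$, with leaves at height $1$. The root is $t_*=2^{J-1}$. Let $w_V$ be the vertex of the box at which every $s_j=1$ and the $a_j$ are the keys on the rightmost branch.

Call a point *$\eta$-stuck* if the derivative is at most $\eta$ along every signed coordinate direction in which the point can move by more than $\epsilon$.

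**Lemma 1.** Let $\eta=1/(160Jk)$. Every point that is $\eta$-stuck for $\Phi$ is within $\epsilon$ of $w_V$ in each coordinate.

### 5.2 The Loss and the Data

Unrolling (3) gives, with $h=h(t)$,
$$\Phi=\sum_t\mathrm{path}_t\Big[(1-s_h)+A_hs_h\pi_{v_t}(a_h)+(1-s_h)\,\mathrm{done}_t\Big(\frac12+\sum_{i=1}^k\frac{v_{t,i}}{2k}a_{h,i}\Big)\Big].\tag{4}$$
The product $\mathrm{path}_t$ has one factor for each ancestor of $t$. If the ancestor has height $j$ and key $v$, this factor is $1-s_j$ when $t$ lies to its left, and $\sigma(s_j)\pi_v(a_j)$ otherwise. The product $\mathrm{done}_t$ has a factor $\sigma(s_j)\pi_v(a_j)$ for each node on the rightmost branch of the left subtree of $t$.

Each node therefore contributes $k+3$ *terms* $\omega$, with coefficients $\theta_\omega$ equal to $1$, $A_h$, $1/2$ and $v_{t,i}/(2k)$. The last $k$ terms form *pointer $t$*. Give them *type* $h(t)$, and give all other terms type $0$. We will use three facts.

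- **(P1)** For $t\ge2$, pointer $t$ has a gate for node $t-1$. This node ends the branch in $\mathrm{done}_t$ if $h(t)>1$. Otherwise it is the nearest ancestor having $t$ on its right.
- **(P2)** No term of type $h(t)$ has a gate for node $t$. Also $h(t+1)\ne h(t)$, since exactly one of these two nodes is a leaf.
- **(P3)** $\sum_\omega|\theta_\omega|=\sum_h2^{J-h}(2+A_h)\le2^{J+1}(J+1)$.

Let $U=(U_j)$ assign a candidate key to each variable $a_j$ gated in $\omega$. Let $\varphi_{\omega,U}$ be the term with these keys and with its coefficient removed. It is a product of univariate factors. Define an envelope $\bar\varphi_{\omega,U}$ by replacing the pointer factor $a_{h,i}$, if present, by $1$, and adding $1/d$ to every other nonconstant factor.

Identify keys with vectors in $\mathbb F_2^k$, and name the terms by distinct binary strings of length $O(L)$. An *item* is a pair $(x,y)$ with $y=\pm1$ and $x=(\xi,x_0,X_1,\dots,X_J)$. Here $\xi$ has the length of a name, $x_0\in\mathbb F_2^{\rho+1}$ and $X_j\in\mathbb F_2^{(\rho+1)\times k}$. Let $\chi(0,\dots,0,b)=(-1)^b$, and let $\chi$ vanish on the rest of $\mathbb F_2^{\rho+1}$. Put
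$$\tau_{\omega,U}(x)=(-1)^{\langle\xi,\omega\rangle}\chi\Big(x_0+\sum_{j\text{ gated}}X_jU_j\Big).$$

An example $z$ consists of $J+1$ independent items, one of each type. In each item, $x$ is uniform and
$$\mathbb E[y\mid x]=\alpha\sum_{\omega\text{ of that type}}\theta_\omega\tau_{\omega,V}(x),\tag{5}$$
where the subscript $V$ means that the true keys are used. By (P3), the coefficients in (5) have total absolute value at most $\beta:=\alpha2^{J+1}(J+1)\le1/2$.

Finally, let $\psi_{\omega,U}(z)=2^\rho y\,\tau_{\omega,U}(x)$, evaluated on the item of the same type as $\omega$. With $c_0=1/(450d)$, define
$$g_z=2+c_0\sum_{\omega,U}\Big[2\big(|\psi_{\omega,U}(z)|-1\big)\bar\varphi_{\omega,U}-\psi_{\omega,U}(z)\varphi_{\omega,U}\Big].\tag{6}$$
Let $W$ be the box stretched by $L^{19}$. The loss at $w\in W$ is $\lambda$ times the logarithm of (6), evaluated at $w/L^{19}$. It does not depend on the keys.

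**Lemma 2.** This loss satisfies Assumption 1 with $D=L^{19}$. Moreover:

(a) If $\|\mathcal G(w)\|\le\epsilon$, or if $F(w)-F_*\le L^{-8}\alpha2^J$, then $\mathrm{sign}(a_J)=v_{t_*}$.

(b) $F-F_*\le\alpha2^J$ on $W$. If $\|\mathcal G(w)\|\le\epsilon$, then $\Gamma(w)\ge\epsilon(F(w)-F_*)$.

### 5.3 Keys Stay Hidden over Many Epochs

We first consider a single uniform key $u\in\mathbb F_2^k$. Take $N\le2^{3L}$ examples with at most $L+1$ items each. The inputs $x$ of the items are independent of each other and of $u$, and each contains a uniform matrix $X\in\mathbb F_2^{(\rho+1)\times k}$. Given $u$ and the inputs, the labels are independent, and label $i$ has mean
$$f_i^0(x)+f_i(x,Xu),\qquad |f_i^0|\le1/2 .$$
The *signal* $f$ has *size $\beta$* if, for all $i,x$ and uniform $\zeta\in\mathbb F_2^{\rho+1}$,
$$|f_i(x,\zeta)|\le\beta,\qquad\mathbb E_\zeta f_i(x,\zeta)=0,\qquad\mathbb E_\zeta|f_i(x,\zeta)|\le\beta2^{-\rho}.$$
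Fix a deterministic learner with cumulative memory at most $3S$. Let $P_f$ be the joint law of $u$ and its states at the ends of all epochs. Write $\delta_c(P\|P')=\sum(P-cP')_+$. This divergence is jointly convex and cannot increase when a function is applied to the outcome.

**Lemma 3.** Suppose $f$ and $f'$ have size $\beta\le1/(8\Theta)$, and $f-f'$ has size $\alpha\le\beta$. Put $\gamma=8\alpha\Theta$. Then, for any number of epochs,
$$\delta_2(P_f\|P_0)\le2^{-8L},\qquad\delta_{1+\gamma}(P_f\|P_{f'})\le2^{-8L}.$$

**Remark:** Across epochs, one part of the stream can help to decode another, which makes likelihood ratios hard to bound from above. We instead bound them from *below* by their low-degree parts. Both have mean one, so they must be close.

**Lemma 4.** Draw the keys independently and uniformly, and draw the data from (5). Suppose
$$\alpha2^J\Theta\le L^{-2}.\tag{7}$$
If $p\lceil N/B\rceil\le2^{J-1}$, then every $(p,N,S)$-learner outputs $v_{t_*}$ with probability at most $2^{-L}$.

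## 6 A Memory Threshold under a PL Condition

We use the proximal form of the PL condition [22].

**Assumption 2.** $\Gamma(w)\ge2\mu(F(w)-F_*)$ for all $w\in W$.

In this section the goal is $F(w)-F_*\le\epsilon$ with probability at least $2/3$, and $L=\lceil\log_2(\kappa/\mu)\rceil$.

**Theorem 3.** Consider the problems satisfying Assumptions 1 and 2 with $D=L^{19}$, where $\epsilon\le L^{-40}$ and $\mu\le L^{-60}\epsilon$. Put $R=\kappa\mu^{-3/2}\epsilon^{-1/2}$. There is $C=\widetilde O(1)$ such that:

(a) If $N\ge C\kappa/(\mu\epsilon)$ and $pN\ge CR$, then peak memory $C$ suffices.

(b) If $S\le L^{-30}n$, then $p\max\{N,\kappa/(\mu\epsilon)\}=\widetilde\Omega(R)$ is necessary.

(c) If $S\ge Cn$, then one epoch over $\widetilde O(n)$ examples suffices.

**Remark:** For fixed $\lambda$, the bound for RECOVER in [1] is $O(\max\{\mu^{-3/2}\epsilon^{-1/2},(\mu\epsilon)^{-1}\})$, and its optimality is discussed there for $\epsilon\le\mu$. Theorem 3 treats the regime in which the other term dominates.

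## 7 Conclusion

We have characterized how epochs, samples and cumulative memory trade off in non-convex KL-regularized DRO. The bounds match up to polynomials in the dimension, the example length, $1/\lambda$ and $\log(1/\epsilon)$. We have not optimized these polynomials.

Two questions remain open. For peak memory $M$ at constant temperature and $N\approx n$, our bounds place the number of epochs between $(n/M)^{1/3}$ and $(n/M)^{1/2}$. The lower bound also uses one data order throughout, so it does not cover reshuffling between epochs or random access.

# Appendix

## A Proof of Section 4

We use Freedman's inequality [23]. A martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $v$, ever exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2bx/3))$.

The gradient of $F$ is a weighted mean of loss gradients. Its derivative is the weighted mean of the loss Hessians plus $1/\lambda$ times the weighted covariance of the gradients. Hence $\|\nabla F\|\le1$, and $\nabla F$ is $2/\lambda$-Lipschitz. Write $g=\mathbb Eg_z$, so that $\mathbb E\Psi_z=(g,g\nabla F)$.

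**Proof of Theorem 1.** *Estimation.* Fix a block and a starting grid point $w_0$. All iterates in the block stay within distance $\lambda$ of $w_0$. There $\|\Psi_z\|\le4g_z(w_0)$, and $\Psi_z$ is $7g_z(w_0)/\lambda$-Lipschitz. The ratio $g_z(w_0)/g(w_0)$ has mean one and is at most $\kappa$, so its second moment is at most $\kappa$.

Steps have length $O(\lambda\epsilon)$. Therefore the error $(\hat\Psi-\mathbb E\Psi_z(w))/g(w_0)$, accumulated example by example, is a martingale with increments $O(\kappa/B_0)$ and total conditional variance
$$O\Big(\frac{\kappa}{B_0}+\frac1\epsilon\cdot\frac{\kappa\epsilon^2}{\epsilon B_0}\Big)=O(\kappa/B_0).$$
The logarithm of the grid size is $\widetilde O(1)$. Apply Freedman's inequality to each coordinate, with a suitable $B_0=\widetilde O(n)$ that is at least $n$. With probability $0.9$, the error stays below $\epsilon/200$ for *every* starting grid point in each of the first $O(1/(\lambda\epsilon))$ blocks. On this event, blocks may be reused freely.

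Keeping $\widetilde O(1)$ bits per accumulator adds at most another $\epsilon/200$. Since $g(w)\ge\max\{1,g(w_0)/e\}$, we obtain $\|\hat\nabla-\nabla F(w)\|\le\epsilon/8$ throughout.

*Acceptance.* For $x=w-w'$ with $w'\in W$, the projection inequality gives
$$\langle\hat\nabla,x\rangle\le\langle\hat\nabla,\hat G\rangle+\langle\hat G,x\rangle-\|\hat G\|^2\le\langle\hat\nabla,\hat G\rangle+\|x\|^2/4.$$
It follows that $\Gamma(w)\le2\langle\hat\nabla,\hat G\rangle+2\|\hat\nabla-\nabla F(w)\|^2$. At an accepted point this is at most $\epsilon^2$.

*Descent.* Taking $x=0$ gives $\langle\hat\nabla,\hat G\rangle\ge\|\hat G\|^2$. So if $w$ is not accepted, the vector $\hat G/\max\{\|\hat G\|,\epsilon/2\}$ has norm at most one and inner product at least $\epsilon/2$ with $\hat\nabla$. The step is feasible by convexity. After rounding, it decreases $F$ by at least
$$\frac{\lambda\epsilon}{16}\Big(\frac\epsilon2-\frac\epsilon8-\frac\epsilon{16}\Big)-\frac{\lambda\epsilon^2}{256}=\frac{\lambda\epsilon^2}{64}.$$
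From an initial gap $\Delta$, a point is therefore accepted within $1+64\Delta/(\lambda\epsilon)$ blocks.

*Initialization.* Store $m=\min\{5B_0,\lfloor S/(2D)\rfloor\}$ examples. With probability $0.9$, their average of $g_z$ has relative error $\widetilde O(\sqrt{\kappa/m}+\kappa/m)$ on the whole grid, by the same inequality. Every gap is at most one, so the empirical minimizer has gap
$$\Delta\le\widetilde O(\min\{1,\sqrt{\kappa/m}\})+\epsilon^2.\tag{8}$$
Thus $\widetilde O(1+\min\{1/\epsilon,\sqrt{n/S}\})$ blocks suffice. Incomplete blocks waste at most half of each epoch. The cumulative memory is $S/2+\widetilde O(p)\le S$. ∎

## B Proof of Section 5

### B.1 Proof of Lemma 1

On $[0,1]$ we have $0\le\sigma(s)\le s$ and $0\le\sigma'\le4$. Induction in (3) shows that, at height $j$,
$$0\le\Phi_V^c\le2A_j-3,\qquad\|\nabla\Phi_V^c\|_\infty\le5A_j.\tag{9}$$
In particular, both halves are at most $A_j-3$. The function $\Phi_V^c$ is affine in $c$. Its slope is the product of $\sigma(s_i)\pi(a_i)$ along the rightmost branch. This also verifies (4).

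Put $\eta_j=\eta(2-j/J)$. We prove by induction on $j$ that, for every $c\in[0,1]$, an $\eta_j$-stuck point at height $j$ is within $\epsilon$ of $w_V$. Height zero is vacuous. Drop the index $j$ from $a,s,A$, and write $\Phi',\Phi''$ for the two halves. Let $\mathrm{done}$ be the slope of $\Phi'$. Then
$$\partial_s\Phi_V^c=-1-\Phi'+\pi_v(a)\,(A+\sigma'(s)\Phi''),\tag{10}$$
$$v_i\,\partial_{a_i}\Phi_V^c\ge\frac{(1-s)\,\mathrm{done}}{2k}+\frac{\pi_v(a)As}{2}.\tag{11}$$

Suppose first that $|a_i-v_i|>\epsilon$ for some $i$. The right side of (11) is then at most $\eta_j$. If $s\ge20\eta_j$, it follows that $\pi_v(a)A\le1/10$, so (10) is at most $-1/2$. Decreasing $s$ then contradicts being stuck.

Hence $s<20\eta_j\le1/4$ and $\sigma(s)=0$. The lower variables are stuck for $\Phi'$ with tolerance
$$\eta_j/(1-20\eta_j)\le\eta_j+160\eta^2\le\eta_{j-1}.$$
By induction, $\mathrm{done}\ge1-J(k+4)\epsilon\ge1/2$. The right side of (11) is now at least $3/(16k)>\eta_j$, a contradiction.

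Therefore $\|a-v\|_\infty\le\epsilon$, and $\pi_v(a)A\ge A-1$. Expression (10) is at least $1$, so $s\ge1-\epsilon$. By (3) and (9), the lower variables are stuck for $\Phi''$ with tolerance
$$\frac{\eta_j+5A\epsilon}{1-(k+4)\epsilon}\le\eta_{j-1},$$
where we used $\epsilon\le2^{-J}L^{-38}$. The induction hypothesis completes the proof. ∎

### B.2 Proof of Lemma 2

*Regularity.* Work first on the unstretched box. Fix a height and one of the $k+3$ kinds of term, and sum the envelopes over all nodes of that height and all $U$. The sum factors over $j$. Each factor is at most $(1+2/d)^{k+1}$, because $1-s+\sigma(s)\le1$ and $\frac{1+a}2+\frac{1-a}2=1$. Thus
$$\sum_{\omega,U}\bar\varphi_{\omega,U}\le e^2J(k+3)\le15d.\tag{12}$$
We have $|\varphi|\le\bar\varphi$. The first and second partial derivatives of both functions are at most $16d^2\bar\varphi$ in absolute value. Second derivatives are understood almost everywhere, since $\sigma'$ is piecewise linear. From (6), (12) and $\kappa\ge e$,
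$$1+c_0\sum_{\omega,U}|\psi_{\omega,U}|\bar\varphi_{\omega,U}\le g_z\le2+2^\rho/10\le\kappa.$$
Hence $\ell\in[0,1]$, and the first and second partial derivatives of $g_z$ are at most $48d^2g_z$ in absolute value. So $\log g_z$ is $50d^3$-Lipschitz and has a $(50d^3)^2$-Lipschitz gradient. Stretching by $L^{19}\ge50d^3$ gives Assumption 1(b). An example has $O(L^8)$ bits, which gives (a).

*The objective.* The functions $\tau_{\omega,U}$ are orthogonal. For different $\omega$ this follows by averaging over $\xi$. For the same $\omega$ and different $U$, the two arguments of $\chi$ are independent and uniform. Also $\mathbb E\tau^2=\mathbb E|\tau|=2^{-\rho}$.

Consequently $\mathbb E|\psi_{\omega,U}|=1$. Moreover, $\mathbb E\psi_{\omega,U}$ equals $\alpha\theta_\omega$ for the true keys and zero otherwise. Hence
$$F(w)=\lambda\log\big(2-c_0\alpha\Phi(w/L^{19})\big),\tag{13}$$
and the argument of the logarithm lies in $[1,2]$. So $-\nabla F$ is $\nabla\Phi$ multiplied by a scalar that is at least $\lambda c_0\alpha/(2L^{19})\ge\epsilon/\eta$. By (9), $F-F_*\le\alpha2^J$.

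*Stationary points.* The number $|\mathcal G_i(w)|$ is the smaller of $|\partial_iF(w)|$ and the distance to the face in the descent direction. If $\|\mathcal G(w)\|\le\epsilon$, then $w/L^{19}$ is $\eta$-stuck. By Lemma 1 it is within $\epsilon$ of $w_V$, so $\mathrm{sign}(a_J)=v_{t_*}$.

At $w_V$, every outward coordinate derivative of $\Phi$ is at least $2$, by (10), (11) and induction. By (12), the second partial derivatives of $\Phi$ are at most $240d^3A_J$ in absolute value. So the same coordinate derivatives are at least $1$ within distance $\epsilon$ of $w_V$ in each coordinate.

Put $w_*=L^{19}w_V$. At our point $w$, each coordinate therefore descends toward $w_*$ with slope greater than $\epsilon$. It follows that $|w_i-w_{*,i}|=|\mathcal G_i(w)|\le\epsilon$. In particular, $w_*$ is the minimizer, and
$$\Gamma(w)\ge\epsilon\|w-w_*\|_1\ge\epsilon(F(w)-F_*).$$

*Near-optimal points.* If $\mathrm{sign}(a_J)\ne v_{t_*}$, the root gate is at most $1/2$, and (3) gives $\Phi\le A_J-3/2$. But $\Phi(w_V)=2A_J-4$, which is larger by at least $2^{J-1}$. By (13), $F(w)-F_*\ge\lambda c_0\alpha2^{J-2}>L^{-8}\alpha2^J$. ∎

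### B.3 Proof of Lemma 3

**Views.** For an interval $I$ of examples, let $\Pi_I$ list the states with which the learner enters and leaves $I$ in each epoch. This *view* has at most $6S$ bits. A value of the view determines the set of data in $I$ that carry each entering state to the corresponding leaving state.

Induction on time shows that prescribing the views of disjoint intervals defines a product event. Its factors are these sets, together with a condition on the remaining data. Thus, for independent data, the intervals are conditionally independent given their views, and the conditional law of each depends only on its own view. We call this the *rectangle property*.

**A table.** For each item, draw a table of $2^q$ independent copies of its input, and let the item use a uniformly chosen entry. This does not change the law of the stream. The matrices $X$ in the tables have at most $2^{35L}$ rows in total. Except with probability
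$$2^{35Lq^2(L+1)}\,2^{-k}\le2^{-9L},$$
the rows of any $q^2$ entries are linearly independent. Condition on tables with this property. The values $Xu$ at any $q^2$ distinct entries are then independent and uniform.

Until the last paragraph of the proof, expectations and norms refer to the law with zero signal. Under this law $u$ is independent of the data. For a signal $f$, put
$$Y_i=\frac{y_if_i(x_i,X_iu)}{1+y_if_i^0(x_i)},$$
where $X_i$ is the matrix in item $i$. The likelihood ratio of the data is $\prod_i(1+Y_i)$. Given $u$, the $Y_i$ are independent and have mean zero.

**Step 1: a moment bound.** Let $1\le j\le q$, and let $Y^1,\dots,Y^j$ come from signals of sizes $\beta_1,\dots,\beta_j$. We claim that
$$\Big\|\,\mathbb E\Big[\sum_{i_1<\dots<i_j}Y^1_{i_1}\cdots Y^j_{i_j}\,\Big|\,\Pi_I,u\Big]\Big\|_q\le\prod_{l=1}^j(\beta_l\Theta),\tag{14}$$
where the sum is over items in $I$.

Fix a view $s$ of probability $p_s>0$. Since $q$ is even, we may express the $q$-th power using $q$ independent replicas of the data, each conditioned on this view. Let $C$ be the number of table entries chosen by at least two replicas. Fix the replicas, expand the product, and average over $u$.

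Group the $qj$ factors of a monomial by table entry. Different groups are independent. A singleton has mean zero. Any other group has mean at most $2^{-\rho}$ times the product of the bounds $2\beta_l$ on its factors, in absolute value.

A surviving monomial therefore uses $t\le qj/2$ of the $C$ shared entries. For a given set of $t$ entries, there are at most $\binom tj^q\le(2q)^{qj}$ monomials. The average over $u$ is thus at most
$$\prod_l(4q\beta_l)^q\sum_{t\le qj/2}\binom Ct2^{-\rho t}.$$
Put $\vartheta=1/(6S+q)$. Then $2^{-\rho}/(2^\vartheta-1)\le3q(1+S/\kappa)$. By the binomial theorem, the last sum is at most
$$\big(3q(1+S/\kappa)\big)^{qj/2}\,2^{\vartheta C}.$$

For unconditioned replicas, items contribute independently to $C$. Each contributes at most $q/2$, and its contribution is nonzero with probability at most $q^22^{-q}$. There are at most $2^{4L}$ items, so $\mathbb E2^C\le2$. Conditioning and Jensen's inequality give
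$$\mathbb E[2^{\vartheta C}\mid\text{all views equal }s]\le(2p_s^{-q})^\vartheta.$$
Since $\vartheta q\le1$, concavity yields
$$\sum_sp_s(2p_s^{-q})^\vartheta\le2\,(2^{6S})^{\vartheta q}\le4^q.$$
Taking $q$-th roots proves (14), because $16q\sqrt{3q}\le L^3$.

**Step 2: a lower bound on the likelihood ratio.** For the signal $f$, let $H_I^{(j)}$ be the conditional expectation in (14) with every $Y^l=Y$, and let $H_I^{(0)}=1$. Put
$$Z_I=\mathbb E\Big[\prod_{i\in I}(1+Y_i)\,\Big|\,\Pi_I,u\Big]\ge0,\qquad Q_I=\sum_{j<q}H_I^{(j)},\qquad e_I=\mathbb E(Q_I-Z_I)_+.$$
By (14) and Markov's inequality,
$$\|H_I^{(j)}\|_q\le8^{-j},\qquad\|Q_I-1\|_q\le1/7,\qquad\Pr(|Q_I-1|>1/2)\le2^{-q}.\tag{15}$$

A single example has fewer than $q$ items, so $e_I=0$ in that case. Otherwise split $I$ into halves, indexed by $1$ and $2$. Their views determine $\Pi_I$. By the rectangle property,
$$Z_I=\mathbb E[Z_1Z_2\mid\Pi_I,u],\qquad Q_I=\mathbb E\Big[Q_1Q_2-\sum_{\substack{a,b<q\\a+b\ge q}}H_1^{(a)}H_2^{(b)}\,\Big|\,\Pi_I,u\Big].$$
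The last sum has $L^1$ norm at most $q^28^{-q}\le2^{-q/2}$. When $Q_1,Q_2\in[0,2]$, nonnegativity of $Z_1$ and $Z_2$ gives
$$Q_1Q_2-Z_1Z_2\le2(Q_1-Z_1)_++2(Q_2-Z_2)_+.$$
On the complementary event, bound the left side by $|Q_1Q_2|$. By (15) and Hölder's inequality, this event contributes at most $2\cdot2^{-q/2}$. Hence
$$e_I\le2e_1+2e_2+3\cdot2^{-q/2}.$$
The recursion has depth at most $3L$, so $e_I\le4^{3L}2^{-q/2}=2^{-9L}$. Since $\mathbb EZ_I=\mathbb EQ_I=1$,
$$\mathbb E|Z_I-Q_I|=2e_I\le2\cdot2^{-9L}.\tag{16}$$

**Step 3: the two divergences.** Let $I$ be the whole stream and drop the subscript. Then $Z=dP_f/dP_0$, and
$$\mathbb E(Z-2)_+\le\mathbb E|Z-Q|+\mathbb E|Q-1|^q\le3\cdot2^{-9L}.$$
Define $Z'$ and $Q'$ from $f'$ in the same way. Telescoping each product of $j$ factors and using (14) gives
$$\|Q-Q'\|_q\le\sum_{j\ge1}j\,\alpha\Theta\,8^{-(j-1)}\le\gamma/4.$$
The variable $(Q-Q'-\gamma Q')_+$ vanishes unless $Q'<1/2$ or $|Q-Q'|>\gamma/2$. This event has probability at most $2\cdot2^{-q}$. Since $\gamma\le1$, the variable has $L^2$ norm at most $2$. By (16) and Cauchy–Schwarz,
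$$\mathbb E(Z-(1+\gamma)Z')_+\le6\cdot2^{-9L}+3\cdot2^{-q/2}.$$

Finally, average over the tables using convexity of $\delta_c$, and add the probability $2^{-9L}$ of a bad table. ∎

### B.4 Proof of Lemma 4

By averaging, we may fix the random tape. The hypotheses give $N\le2^JB\le2^{3L}$ and $\beta\Theta\le1/8$. Cut the data into $K=\lceil N/B\rceil$ blocks of at most $B$ examples. A *step* reads one block. Append idle steps so that there are exactly $t_*$ steps.

To *erase* pointer $t$ in a block means to remove its $k$ terms from (5) there. Given the keys, let $P_b$ be the law of block $b$, and let $P_b^t$ be its law with pointer $t$ erased.

**One block carries little information about a pointer.** Let $\Lambda=dP_b/dP_b^t$. Under $P_b^t$, this is a product of at most $B$ independent factors $1+Y$, with $\mathbb EY=0$, $|Y|\le\alpha$ and $\mathbb EY^2\le2\alpha^2/\kappa$. Since $q\alpha\le1$, we have $(1+Y)^q\le1+qY+q^2Y^2$. Hence $\mathbb E\Lambda^q\le e$.

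By Jensen's and Markov's inequalities, for any partition of the block's data,
$$P_b\big(\text{the cell }R\text{ containing the data has }P_b(R)>2P_b^t(R)\big)\le e\,2^{1-q}\le6\cdot2^{-q}.\tag{17}$$

**The invariant.** Let $\mathcal T_t$ record all states at block boundaries through step $t$. Let $R_{b,t}$ be the set of data in block $b$ consistent with its entering and leaving states so far. Define the event $G_t$ by
$$\frac{P_b(R_{b,t})}{P_b^t(R_{b,t})}\le\begin{cases}2&\text{if block }b\text{ is read at step }t,\\1+2\gamma&\text{otherwise,}\end{cases}\qquad\text{for all }b,$$
where $\gamma=8\alpha\Theta$. This event is determined by $(V,\mathcal T_t)$.

Given the keys, the probability of $\mathcal T_t$ is $\prod_bP_b(R_{b,t})$. By (7) and $K\le2^{J-1}$, we have $2(1+2\gamma)^K\le4$. So every event $E$ determined by $(V,\mathcal T_t)$ satisfies
$$\Pr(E\cap G_t)\le4\,{\Pr}'(E),\tag{18}$$
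where ${\Pr}'$ erases pointer $t$ in any chosen set of blocks.

We now bound $\Pr(G_t\setminus G_{t+1})$ one block at a time.

**The block read at step $t+1$.** Fix the keys and all other blocks. By the rectangle property, the possible sets $R_{b,t+1}$ partition the data of this block. By (17), its condition fails with probability at most $6\cdot2^{-q}$. The same argument bounds $\Pr(G_1^c)$, since unread blocks have ratio one.

**Any other block $b$.** Here $R_{b,t+1}=R_{b,t}$. The failure event
$$E=\{P_b(R_{b,t})>(1+2\gamma)P_b^{t+1}(R_{b,t})\}$$
is determined by $(V,\mathcal T_t)$. Let experiment $\mathsf A$ erase pointer $t$ in all blocks except $b$. Let $\mathsf A'$ additionally erase pointer $t+1$ in block $b$. In both experiments, observe the keys and the view of block $b$ through step $t$. By the rectangle property, the likelihood ratio of this observation is exactly the ratio in $E$. Therefore
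$$\frac{\gamma}{1+2\gamma}\,\mathsf A(E)\le\delta_{1+\gamma}(\mathsf A\|\mathsf A').\tag{19}$$

To bound this divergence, fix all keys except $u=v_t$, and let $\mathcal Z$ consist of all items of type $h(t)$. By (P2), $\mathcal Z$ has the same law $\nu_u$ in the two experiments. If pointer $t$ is erased in block $b$ as well, its law $\nu$ does not depend on $u$. By (17), $d\nu_u/d\nu\le2$ outside a set of $\nu_u$-probability at most $6\cdot2^{-q}$.

Now fix any value of $\mathcal Z$ and build it into the learner. Let the learner also carry the entering and leaving states of block $b$ to the end of each epoch. This uses cumulative memory at most $3S$.

In the remaining items, $u$ enters only through gates, and hence only through $X_{h(t)}u$. The terms with a gate for node $t$ form a signal of size $\beta$, and the other terms form $f^0$. By (P1), the signals in $\mathsf A$ and $\mathsf A'$ differ by a signal of size $\alpha$. Lemma 3 therefore bounds the conditional divergence, averaged over uniform $u$, by $2^{-8L}$ for each fixed $\mathcal Z$.

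Conditional divergences are at most one. Changing measure from $\nu_u$ to $\nu$ gives
$$\delta_{1+\gamma}(\mathsf A\|\mathsf A')\le2\cdot2^{-8L}+6\cdot2^{-q}\le3\cdot2^{-8L}.$$
Since $2^{-L}\le\gamma\le1$, (18) and (19) yield $\Pr(E\cap G_t)\le36\cdot2^{-7L}$. Summing over at most $2^L$ blocks and $2^L$ steps,
$$\Pr(G_{t_*}^c)\le40\cdot2^{-5L}.$$

**The output.** Erase pointer $t_*$ everywhere. The items of type $h(t_*)$ are then independent of $v_{t_*}$. Fix those items and the other keys. With zero signal, the output equals $v_{t_*}$ with probability at most $2^{-k}$. By Lemma 3, this probability is at most $2\cdot2^{-k}+2^{-8L}$ when the signal is present. By (18), the success probability in the original experiment is at most
$$40\cdot2^{-5L}+4(2\cdot2^{-k}+2^{-8L})\le2^{-L}.\qquad∎$$

### B.5 Proof of Theorem 2 and Corollary 1

By Lemma 2, a successful learner recovers the root key with probability at least $2/3$.

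First take $J=1$, and suppose $N\le B$. Compare the data with the law in which all labels are unbiased. There are $2N$ items, and the bias of each has mean square at most $36\alpha^22^{-\rho}$. So the likelihood ratio has second moment at most $\exp(144N\alpha^2/\kappa)\le2$. By Cauchy–Schwarz, any estimator recovers the key with probability at most $(2\cdot2^{-k})^{1/2}$. Hence $N>B=\widetilde\Omega(n)$.

Next take the largest integer $J$ satisfying (7). Then
$$2^J=\widetilde\Theta\Big(\frac{1}{\epsilon\sqrt{1+S/\kappa}}\Big)=\widetilde\Theta\big(\min\{1/\epsilon,\sqrt{n/S}\}\big).$$
If $J<1$, the first bound already implies the second. Otherwise Lemma 4 gives $p\lceil N/B\rceil>2^{J-1}$. Since $N>B$, it follows that $pN\ge2^{J-2}B$. This proves Theorem 2.

For Corollary 1, put $S=pM$. In (a), either $p\ge1/\epsilon$ and the bound on $N$ suffices, or $S\le\kappa$ and the bound on $pN$ suffices. Part (b) follows by solving $p=\widetilde\Omega(\min\{1/\epsilon,\sqrt{n/(pM)}\})$ for $p$. ∎

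## C Proof of Section 6

(a) Use restarts as in [1], with $\Delta=1,1/2,1/4,\dots$ while $\Delta>\epsilon$. In a stage starting with gap at most $\Delta$, run Algorithm 1 on successive blocks with accuracy $\sqrt{\mu\Delta}$. Use the finest grid in all stages. By Assumption 2, an accepted point has gap at most $\Delta/2$. By Appendix A, the stage uses
$$\widetilde O\Big(\frac{\kappa}{\mu\Delta}\big(1+\sqrt{\Delta/\mu}\big)\Big)$$
reads. The union bound there now also ranges over stages and starting positions, which costs only logarithms. The sum over stages is $\widetilde O(R)$.

(b) Apply the construction of Section 5 with $\epsilon'=2L^4\sqrt{\mu\epsilon}$ in place of $\epsilon$, so that $\alpha=L^{33}\epsilon'$. Let $J$ be the least integer with $\alpha2^J\ge L^8\epsilon$. The condition $\mu\le L^{-60}\epsilon$ gives $J\ge1$. Also $\alpha2^J\le2L^8\epsilon$, so the bounds on $S$ and $\epsilon$ imply (7).

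We check Assumption 2 using Lemma 2(b). If $\|\mathcal G(w)\|>\epsilon'$, then
$$\Gamma(w)>4L^8\mu\epsilon\ge2\mu(F(w)-F_*).$$
Otherwise $\Gamma(w)\ge\epsilon'(F(w)-F_*)$, and $\epsilon'\ge2\mu$.

By Lemma 2(a), a point with gap at most $\epsilon$ reveals the root key. Lemma 4 therefore gives
$$p\lceil N/B\rceil>2^{J-1}=\widetilde\Omega(\sqrt{\epsilon/\mu}).$$
Since $B=\widetilde\Theta(\kappa/(\mu\epsilon))$, the claim follows.

(c) Store $\widetilde O(n)$ examples and minimize their empirical objective over the grid. By (8), the gap is at most $\epsilon$. ∎
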